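\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathrsfs,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\S{\mathscr{S}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Es{E_{\star}}
\def\ALG{\mathrm{ALG}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\def\hx{\hat{\xi}}
\def\hq{\hat{q}}
\def\hl{\hat{\lambda}}

\begin{document}
\title[TAP barriers and the number of species]{TAP barriers for multi-species spherical spin glasses: dependence on the number of species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subag's generalized TAP representation for the free energy of a multi-species spherical spin glass is exact at multi-samplable overlaps and has a positive error at all others. We study how small the error can be kept along a path from $0$ to a multi-samplable overlap, and call the optimal value the TAP barrier. We consider polynomial mixtures with no external field, not necessarily convex, and all balanced ways of splitting each species into at most $r$ parts. Such splittings preserve the TAP representation. We prove that no splitting lowers a positive barrier below $cr^{-2}$, and we construct one that lowers it to $Cr^{-2}\log^{2}r$. The same two bounds hold for the gap, when it is positive, between the ground state energy and the threshold for Lipschitz algorithms. For the pure $p$-spin model split into $r$ species, the best possible ratio of this threshold to the ground state energy tends to $\cos(\pi/(r+1))$ as $p\to\infty$.
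\end{abstract}
\maketitle

\section{Introduction}

In a multi-species spin glass the spins are divided into finitely many groups, and the variance of an interaction depends on the groups which take part in it. Dividing the groups further produces many new models with the same free energy. In this paper we ask how far such a division can flatten the TAP free energy of a spherical model, as a function of the number of parts.

Let $\S$ be a finite set of species. Partition $\{1,\dots,N\}$ into sets $(I_s)_{s\in\S}$ of sizes $N_s$, with $N_s/N\to\lambda_s>0$. The overlap of $\sigma,\sigma'\in\R^N$ is the vector $R(\sigma,\sigma')$ with coordinates $N_s^{-1}\sum_{i\in I_s}\sigma_i\sigma_i'$. For $q\in[0,1]^{\S}$, put $S_N(q)=\{m\in\R^N:R(m,m)=q\}$. Operations and inequalities between vectors are coordinatewise, and a number also stands for a constant vector.

Throughout the paper, a \emph{mixture} is a polynomial
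\[
\xi(x)=\sum_{p}\Delta_p^2\prod_{s\in\S}x_s^{p(s)}
\]
all of whose terms have degree at least two. Thus there is no external field, and no convexity is assumed. The Hamiltonian $H_N$ is the centered Gaussian field on $\R^N$ with covariance $N\xi(R(\sigma,\sigma'))$. With $d\sigma$ the uniform probability measure on $S_N(1)$, the free energy and the ground state energy are
\[
F(\xi)=\lim_{N\to\infty}\frac1N\E\log\int_{S_N(1)}e^{H_N(\sigma)}d\sigma,\qquad
\Es(\xi,q)=\lim_{N\to\infty}\frac1N\E\max_{m\in S_N(q)}H_N(m).
\]
The limits exist by a theorem of Chen and Mourrat \cite{CM}, recalled in Section \ref{sec:outline}. We abbreviate $\Es(\xi)=\Es(\xi,1)$.

Subag \cite{SubagI} developed a generalization of the approach of Thouless, Anderson and Palmer \cite{TAP} for these models. For $q\in[0,1)^{\S}$, define the mixture
\[
\xi_q(x)=\xi(q+(1-q)x)-\xi(q)-\nabla\xi(q)\cdot\big((1-q)x\big)
\]
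and the error in the TAP representation,
\[
\D(\xi,q)=F(\xi)-\Big(\Es(\xi,q)+\frac12\sum_{s\in\S}\lambda_s\log(1-q_s)+F(\xi_q)\Big).
\]
The overlap $q$ is called \emph{multi-samplable} if, for all $n$ and $\epsilon>0$, the mean probability that $n$ independent samples from the Gibbs measure have all their overlaps within $\epsilon$ of $q$ is $e^{-o(N)}$. By \cite[Theorem 2]{SubagI},
\begin{equation}\label{eq:TAP}
\D(\xi,q)\geq0,\quad\text{with equality if and only if $q$ is multi-samplable.}
\end{equation}
In particular $0$ is multi-samplable, since $\xi_0=\xi$. The characterization (\ref{eq:TAP}) does not say how badly the representation fails between multi-samplable overlaps. We measure this as follows.

\begin{defn}
The \emph{TAP barrier} of a multi-samplable overlap $q$ is
\[
\B(\xi,q)=\inf_X\sup_{t\in[0,1]}\D(\xi,X(t)),
\]
where $X:[0,1]\to[0,1)^{\S}$ ranges over the continuous curves from $0$ to $q$.
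\end{defn}

The barrier is positive, for example, whenever $q\neq0$ and $\xi$ has no quadratic terms (Remark \ref{rem:positive}). We will compare it across the following family of models.

\begin{defn}
An \emph{$r$-refinement} $\hx$ of $\xi$ is obtained as follows. Each species $s$ is replaced by a set $\hat\S_s$ of at most $r$ species, with proportions $\hl_i=\lambda_s\nu_i$, where $(\nu_i)_{i\in\hat\S_s}$ is a positive probability vector. Each term $\Delta_p^2x_{s_1}\cdots x_{s_k}$ of $\xi$ is replaced by $\Delta_p^2\,\E\,x_{J_1}\cdots x_{J_k}$, where $J_\ell\in\hat\S_{s_\ell}$ has law $\nu$. The joint law of $(J_1,\dots,J_k)$ is arbitrary and may depend on $p$. For $q\in[0,1]^{\S}$, we define $\hq$ by $\hq_i=q_s$ for $i\in\hat\S_s$.
\end{defn}

When $|\S|=1$, the refinements are the balanced models of Bates and Sohn \cite{BSbal}. We will see in Proposition \ref{prop:inv} that refinement changes none of the terms of the TAP representation. In particular $\Es(\hx)=\Es(\xi)$, and $\hq$ is multi-samplable for $\hx$ exactly when $q$ is multi-samplable for $\xi$. The barrier, however, does change. Our first two theorems determine how small it can become, up to a logarithmic factor.

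\begin{thm}[Lower bound]\label{thm:lower}
Let $q$ be multi-samplable for $\xi$ and assume that $\B(\xi,q)>0$. There is $c=c(\xi,\lambda,q)>0$ such that for all $r\geq1$, every $r$-refinement satisfies
\[
\B(\hx,\hq)\geq\frac{c}{r^2}.
\]
\end{thm}

\begin{thm}[Construction]\label{thm:upper}
Let $q$ be multi-samplable for $\xi$. There is $C=C(\xi,\lambda,q)$ such that for all $r\geq2$, some $r$-refinement satisfies
\[
\B(\hx,\hq)\leq\frac{C\log^2r}{r^2}.
\]
\end{thm}

Thus the strict inequality in (\ref{eq:TAP}) can be made quantitative with a loss of $r^{-2}$, and the exponent $2$ cannot be improved.

A related question is how nearly the maximum in the TAP representation can be attained by an algorithm. Write $\xi^s=\lambda_s^{-1}\partial_s\xi$. By a \emph{path} we mean an absolutely continuous curve $X$ in $[0,1]^{\S}$ with non-decreasing coordinates. Define
\begin{equation}\label{eq:ALG}
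\A(\xi,X)=\sum_{s\in\S}\lambda_s\int\sqrt{X_s'(t)\,(\xi^s\circ X)'(t)}\,dt,\qquad\ALG(\xi,q)=\sup_{X\text{ from }0\text{ to }q}\A(\xi,X),
\end{equation}
and $\ALG(\xi)=\ALG(\xi,1)$. The functional $\A$ does not depend on the parametrization.

Huang and Sellke \cite[Theorems 1--3]{HSalg}, \cite{HSopt} proved the following for algorithms which map the disorder to the convex hull of $S_N(1)$.\footnote{Formula (\ref{eq:ALG}) is \cite[(1.8)]{HSalg}. Their Theorem 3(c) gives it when all quadratic and cubic coefficients are positive. It extends to all mixtures by adding small such terms, since both (\ref{eq:ALG}) and their general formula are monotone and subadditive in $\xi$. Their $C^1$ paths give the same supremum, by $L^1$ approximation of $X'$.} Fix $\epsilon,\tau>0$. Any $\tau$-Lipschitz algorithm reaches the energy $N(\ALG(\xi)+\epsilon)$ with exponentially small probability. On the other hand, an efficient $O_\epsilon(1)$-Lipschitz algorithm reaches $N(\ALG(\xi)-\epsilon)$ with probability exponentially close to $1$. Since $\Es(\xi,q)$ is non-decreasing in $q$, applying this to $x\mapsto\xi(qx)$ gives
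\begin{equation}\label{eq:ALGE}
\ALG(\xi,q)\leq\Es(\xi,q).
\end{equation}
Denote by $\ALG_r(\xi)$ the supremum of $\ALG(\hx)$ over all $r$-refinements of $\xi$.

\begin{thm}[Algorithmic gap]\label{thm:gap}
Assume that $\ALG(\xi)<\Es(\xi)$. There are $c,C>0$, depending on $\xi$ and $\lambda$, such that for all $r\geq2$,
\[
\frac{c}{r^2}\leq\Es(\xi)-\ALG_r(\xi)\leq\frac{C\log^2r}{r^2}.
\]
If $\xi\neq0$ has no quadratic terms, then the assumption holds, and any $r$-refinement which splits each species into equal parts satisfies $\Es(\xi)-\ALG(\hx)\geq c/r$.
\end{thm}

The last assertion shows that unequal proportions are essential. For a fixed mixture, we do not know whether the factor $\log^2r$ is needed in Theorems \ref{thm:upper} and \ref{thm:gap}. For pure models we can compute the exact answer in the limit of large degree, and there no logarithm appears.

\begin{thm}[Pure models]\label{thm:pure}
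For the single-species mixture $x^p$, as $p\to\infty$ and uniformly in $r\geq1$,
\[
\frac{\ALG_r(x^p)}{\Es(x^p)}=\cos\frac{\pi}{r+1}+O\bigg(\sqrt{\frac{\log\log p}{\log p}}\bigg).
\]
\end{thm}

For large $p$, Lipschitz algorithms therefore reach a vanishing fraction of the ground state energy with one species. They reach half of it with the best choice of two species, and a fraction $1/\sqrt2$ with three.

The refinement in Theorem \ref{thm:upper} is a spatially coupled chain. Spatial coupling comes from coding theory, where Kudekar, Richardson and Urbanke \cite{KRU1,KRU2} proved that it raises the threshold of iterative decoding to the optimal one, by means of a traveling wave. Those problems have a planted solution. For random constraint satisfaction problems without one, Hassani, Macris and Urbanke \cite{HMU} showed that coupling preserves the satisfiability threshold, and found by the cavity method that the survey propagation threshold approaches it. Chains of this kind are also close to the Kac spin glasses of Franz and Toninelli \cite{FT}. We take the chain and the wave from this literature. Our concern is the optimal dependence on $r$, which requires a lower bound valid for every refinement and a chain with carefully graded proportions.

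For spherical models, Subag \cite{SubagFollow} showed how to reach the ground state under full replica symmetry breaking, building on the single-species TAP approach of \cite{SubagLand}. The closest earlier observation to ours that we know of is the algorithmic symmetry breaking of \cite[Section 1.4]{HSalg}: in some symmetric two-species models, an asymmetric path does better than the diagonal one. We rely on the Crisanti--Sommers formula, proved for convex multi-species mixtures by Bates and Sohn \cite{BSCS}, and in general by Chen and Mourrat \cite{CM} and Chen, Issa and Mourrat \cite{CIM}. The function $f$ used below is the multi-species form of the one in the optimality criteria of Talagrand \cite{Tal}, Chen and Sen \cite{CS}, and Jagannath and Tobasco \cite{JT}. For one species, Huang and Sellke \cite{HScon} constructed ultrametric trees of states at the overlaps which maximize it.

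In the next section we state several additional results and deduce Theorems \ref{thm:lower} and \ref{thm:upper} from them. These results are proved in Sections \ref{sec:cert}--\ref{sec:chain}. Theorems \ref{thm:gap} and \ref{thm:pure} are proved in Sections \ref{sec:gap} and \ref{sec:pure}.

\section{Additional results and outline of the main proofs}\label{sec:outline}

We write $|x|=\sum_s|x_s|$ and $[a,b]=\prod_s[a_s,b_s]$, and we call a totally ordered set of vectors a \emph{chain}. Two elementary facts will be used repeatedly. First, since the mixed derivatives of a mixture are nonnegative on $[0,1]^{\S}$,
\begin{equation}\label{eq:super}
\xi(x\wedge y)+\xi(x\vee y)\geq\xi(x)+\xi(y).
\end{equation}
Second, if $Z_1,\dots,Z_k\geq0$ are bounded random variables with quantile functions $Z_\ell^*$, then
\begin{equation}\label{eq:rearr}
\E\prod_\ell Z_\ell\leq\int_{\R_+^k}\min_\ell\P(Z_\ell>t_\ell)\,dt=\int_0^1\prod_\ell Z_\ell^*(v)\,dv.
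\end{equation}

For a probability measure $\zeta$ with compact support in $[0,1)^{\S}$, define
\begin{equation}\label{eq:CS}
\begin{gathered}
D_s(u)=\int(1-u\vee y_s)\,d\zeta(y),\\
\mathcal P(\xi,\zeta)=\frac12\int\big(\xi(1)-\xi(y)\big)d\zeta(y)+\frac12\sum_s\lambda_s\int_0^1\Big(\frac1{D_s(u)}-\frac1{1-u}\Big)du.
\end{gathered}
\end{equation}
The Crisanti--Sommers formula (\cite[Theorem 1.1]{CM} with \cite[Theorem 2.3 and Corollary 2.9]{CIM}) states that
\begin{equation}\label{eq:CSF}
F(\xi)=\min_\zeta\mathcal P(\xi,\zeta),
\end{equation}
where the minimum is over measures supported on a chain, and is attained. We call such a minimizer a \emph{Parisi measure}. By (\ref{eq:rearr}), replacing a measure by the monotone coupling of its marginals does not increase $\mathcal P$. Hence (\ref{eq:CSF}) also holds with the minimum over all $\zeta$.

By the Lipschitz bound in the appendix of \cite{SubagI}, at finite $N$ the mean ground state energy differs by $O(\beta^{-1}\log\beta)$ from $\beta^{-1}$ times the mean free energy at inverse temperature $\beta$. So the limit $\Es$ exists as well, and
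\begin{equation}\label{eq:zeroT}
\Es(\xi,q)=\lim_{\beta\to\infty}\beta^{-1}F\big(\beta^2\xi(q\,\cdot)\big).
\end{equation}

\begin{prop}[Invariance]\label{prop:inv}
Any refinement satisfies $F(\hx)=F(\xi)$ and $\Es(\hx,\hq)=\Es(\xi,q)$ for $q\in[0,1]^{\S}$. For $q\in[0,1)^{\S}$ it also satisfies $F(\hx_{\hq})=F(\xi_q)$.
\end{prop}

For $|\S|=1$ this is the reduction of balanced models to one species, see \cite{BSbal} and \cite[Section 7]{CM}.

We also need a zero temperature functional. For $q\in[0,1]^{\S}$, $L\in(0,\infty)^{\S}$ and a finite measure $\zeta$ on $[0,q]$, define
\begin{equation}\label{eq:Q}
\begin{gathered}
D_s(u)=L_s+\int(q_s-u\vee y_s)\,d\zeta(y),\qquad u\in[0,q_s],\\
\mathcal Q_q(L,\zeta)=\frac12\Big(L\cdot\nabla\xi(q)+\int\big(\xi(q)-\xi(y)\big)d\zeta(y)+\sum_s\lambda_s\int_0^{q_s}\frac{du}{D_s(u)}\Big).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:Q}
For all such $q$, $L$ and $\zeta$, we have $\Es(\xi,q)\leq\mathcal Q_q(L,\zeta)$.
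\end{lem}

With $D_s$ given by either (\ref{eq:CS}) or (\ref{eq:Q}), put
\[
\eta_s(x_s)=\int_0^{x_s}\frac{x_s-u}{D_s(u)^2}\,du,\qquad f(x)=\xi(x)-\sum_s\lambda_s\eta_s(x_s),\qquad V(a,b)=\sum_s\lambda_s\int_{a_s}^{b_s}\frac{du}{D_s(u)}.
\]
Note that $f(0)=0$ and that $f$ also satisfies (\ref{eq:super}).

\begin{defn}
A pair $(L,\zeta)$ as in (\ref{eq:Q}) is a \emph{certificate on} $[0,q]$ if $\zeta$ is supported on a chain, $f\leq0$ on $[0,q]$, $f=0$ on $\operatorname{supp}\zeta\cup\{q\}$, and $\nabla f(q)=0$. Its \emph{contact set} is $\K=\{y\in[0,q]:f(y)=0\}$.
\end{defn}

\begin{prop}[Certificates]\label{prop:cert}
\begin{enumerate}
\item For a Parisi measure, $f\leq0$ on $[0,1)^{\S}$. If $f(q)=0$, then there is a certificate on $[0,q]$ whose functions $D_s$ are the restrictions of those of the Parisi measure.
\item If $q$ is the indicator of the set of species which appear in $\xi$, then there is a certificate on $[0,q]$.
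\end{enumerate}
\end{prop}

\begin{lem}\label{lem:contact}
A certificate on $[0,q]$ has the following properties.
\begin{enumerate}
\item $\K$ is closed under $\wedge$ and $\vee$, and $\xi^s(y)=\eta_s'(y_s)$ for all $y\in\K$ and $s\in\S$.
\item $L\cdot\nabla\xi(q)+\int(\xi(q)-\xi(y))d\zeta(y)=V(0,q)$. Hence $\Es(\xi,q)\leq V(0,q)$.
\item If $a\leq b$ are in $\K$, the segment $X$ from $a$ to $b$ satisfies $\A(\xi,X)\geq V(a,b)-C|b-a|^{3/2}$, where $C=C(\xi,\lambda)$.
\item If $\ALG(\xi,q)<V(0,q)$, there are $s\in\S$ and $u_0\in(0,q_s)$ such that $y_s\neq u_0$ for all $y\in\K$.
\end{enumerate}
\end{lem}

The lower bounds come from the fact that the largest part of the species $s$ has to cross the level $u_0$. Given a refinement, set $D_i=D_s$ and $\eta_i=\eta_s$ for $i\in\hat\S_s$, and
\[
\hat f(x)=\hx(x)-\sum_i\hl_i\eta_i(x_i).
\]
Let $x_s^*$ be the quantile function of $x_J$, where $J\in\hat\S_s$ has law $\nu$. By (\ref{eq:rearr}), $\hat f(x)\leq\int_0^1f(x^*(v))dv$. For $i\in\hat\S_s$, we have $x^*_s(v)=x_i$ on a set of measure at least $\nu_i$. Hence, if $f\leq0$ on its domain,
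\begin{equation}\label{eq:fhat}
\hat f(x)\leq\nu_i\sup\{f(y):y_s=x_i\}\leq0\qquad\text{for all }s\in\S,\ i\in\hat\S_s.
\end{equation}
The next result is a quantitative form of (\ref{eq:TAP}), with constants that do not depend on the refinement.

\begin{prop}[Stability]\label{prop:stab}
Define $\hat f$ from a Parisi measure of $\xi$ and let $d=\min_sD_s(0)>0$. For any refinement and any $x$ with coordinates in $[0,1)$ and $\hat f(x)\neq0$,
\[
\D(\hx,x)\geq\frac d8\cdot\frac{\hat f(x)^2}{\xi(1)+|\hat f(x)|}.
\]
\end{prop}

\begin{rem}\label{rem:positive}
For a Parisi measure $D_s\leq1$, so $f(x)\leq\xi(x)-\frac12\sum_s\lambda_sx_s^2$. If $\xi$ has no quadratic terms, this is negative on $\{|x|=\delta\}$ for all small $\delta>0$. By Proposition \ref{prop:stab} with $\hx=\xi$, every multi-samplable $q\neq0$ then has $\B(\xi,q)>0$.
\end{rem}

The upper bounds come from the following construction.

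\begin{prop}[Coupled chain]\label{prop:chain}
Given a certificate on $[0,q]$, there is a constant $C$ such that for all $r\geq2$, some $r$-refinement satisfies
\[
\ALG(\hx,\hq)\geq V(0,q)-Cr^{-2}\log^2r.
\]
\end{prop}

Let $r\to\infty$ and use (\ref{eq:ALGE}), Proposition \ref{prop:inv} and Lemma \ref{lem:contact}(2). This shows that for any certificate,
\begin{equation}\label{eq:EV}
\Es(\xi,q)=V(0,q).
\end{equation}
Lastly, the barrier is related to the algorithmic gap by the nesting argument of \cite[Section 6]{SubagI}.

\begin{lem}\label{lem:nest}
If $q$ is multi-samplable for $\xi$, then $\B(\xi,q)\leq\Es(\xi,q)-\ALG(\xi,q)$.
\end{lem}

\begin{proof}
Let $X$ be a path from $0$ to $q$, let $x=X(t)$, and put $q'=(q-x)/(1-x)$. Since $(\xi_x)_{q'}=\xi_q$, $(1-x)(1-q')=1-q$ and $\D(\xi,q)=0$,
\[
\D(\xi,x)+\D(\xi_x,q')=\Es(\xi,q)-\Es(\xi,x)-\Es(\xi_x,q').
\]
By (\ref{eq:ALGE}), the part of $X$ before time $t$ contributes at most $\Es(\xi,x)$ to $\A(\xi,X)$. After time $t$, $\tilde X=(X-x)/(1-x)$ is a path from $0$ to $q'$, and $(\xi_x)^s(\tilde X)=(1-x_s)(\xi^s(X)-\xi^s(x))$. So the remaining part contributes $\A(\xi_x,\tilde X)\leq\Es(\xi_x,q')$. As $\D(\xi_x,q')\geq0$, we obtain $\D(\xi,X(t))\leq\Es(\xi,q)-\A(\xi,X)$ for every $t$.
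\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:upper}]
Fix a Parisi measure of $\xi$. Since $\D(\xi,q)=0$, Proposition \ref{prop:stab} with $\hx=\xi$ gives $f(q)=0$. So Proposition \ref{prop:cert}(1) provides a certificate on $[0,q]$. By Proposition \ref{prop:inv} and (\ref{eq:EV}), $\hq$ is multi-samplable for any refinement and $\Es(\hx,\hq)=V(0,q)$. Theorem \ref{thm:upper} now follows by applying Lemma \ref{lem:nest} to the refinement of Proposition \ref{prop:chain}.

Assume that $\B(\xi,q)>0$. By Lemma \ref{lem:nest}, $\ALG(\xi,q)<V(0,q)$. Take $s$ and $u_0$ from Lemma \ref{lem:contact}(4). If some $y\in[0,1)^{\S}$ had $y_s=u_0$ and $f(y)=0$, then (\ref{eq:super}) would give $y\wedge q\in\K$, a contradiction. Moreover, $f(y)\to-\infty$ when a coordinate of $y$ tends to $1$, because the functions in (\ref{eq:CS}) are at most $1-u$. Therefore
\[
\kappa:=-\sup\{f(y):y\in[0,1)^{\S},\ y_s=u_0\}>0.
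\]
In any $r$-refinement, some $i\in\hat\S_s$ has $\nu_i\geq1/r$. Any continuous curve from $0$ to $\hq$ contains a point $x$ with $x_i=u_0$. There $\hat f(x)\leq-\kappa/r$ by (\ref{eq:fhat}), and Proposition \ref{prop:stab} gives
\[
\D(\hx,x)\geq\frac{d\kappa^2}{8(\xi(1)+\kappa)}\cdot\frac1{r^2}.\qedhere
\]
\end{proof}

\section{Refinements and certificates: proof of Propositions \ref{prop:inv} and \ref{prop:cert}}\label{sec:cert}

Along with the two propositions, we prove here Lemmas \ref{lem:Q} and \ref{lem:contact}.

\subsection{Proof of Proposition \ref{prop:inv}}
If $\hat\zeta$ is the image of $\zeta$ under $y\mapsto\hat y$, then $\mathcal P(\hx,\hat\zeta)=\mathcal P(\xi,\zeta)$. Hence $F(\hx)\leq F(\xi)$.

Conversely, let $\zeta'$ be any measure as in (\ref{eq:CS}) for $\hx$, with functions $D_i'$. Let $y$ have law $\zeta'$, and put $Z_s=y_J$ for an independent $J\in\hat\S_s$ of law $\nu$. Let $\zeta$ be the law of $(Z_s^*(U))_{s\in\S}$, with $U$ uniform on $(0,1)$. By (\ref{eq:rearr}), $\int\hx\,d\zeta'\leq\int\xi\,d\zeta$. Also $D_s=\sum_{i\in\hat\S_s}\nu_iD'_i$, so that $1/D_s\leq\sum_{i\in\hat\S_s}\nu_i/D_i'$. Thus $\mathcal P(\xi,\zeta)\leq\mathcal P(\hx,\zeta')$, and $F(\hx)=F(\xi)$.

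Clearly $\beta^2\hx(\hq\,\cdot)$ is a refinement of $\beta^2\xi(q\,\cdot)$, so the claim on $\Es$ follows from (\ref{eq:zeroT}). Similarly, $\hx_{\hq}$ is a refinement of $\xi_q$. To see this, expand $\prod_\ell(q_{s_\ell}+(1-q_{s_\ell})x_{J_\ell})$ and drop the terms of degree at most one. The marginals of the $J_\ell$ are unchanged by passing to subvectors and by taking convex combinations of their laws.\qed

\subsection{Proof of Lemma \ref{lem:Q}}
First let $q=1$, and let $\Lambda$ be the mass of $\zeta$. For large $\beta$ put $b=1-L/\beta$. Let $\zeta_\beta$ be the image of $\beta^{-1}\zeta$ under $y\mapsto by$, plus $(1-\Lambda/\beta)\delta_b$. Then
\begin{align*}
\frac2\beta\mathcal P(\beta^2\xi,\zeta_\beta)={}&\beta\big(\xi(1)-\xi(b)\big)+\int\big(\xi(b)-\xi(by)\big)d\zeta(y)\\
&+\sum_s\lambda_s\Big(\int_0^1\frac{b_s\,du}{L_s+b_s\int(1-u\vee y_s)d\zeta(y)}+\frac{\log(1-b_s)}\beta\Big).
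\end{align*}
This tends to $2\mathcal Q_1(L,\zeta)$, and the claim follows from (\ref{eq:CSF}) and (\ref{eq:zeroT}).

For general $q$, apply this case to $\xi(q\,\cdot)$, dividing $L_s$ and $y_s$ by $q_s$. A species with $q_s=0$ does not appear in $\xi(q\,\cdot)$, and its contribution vanishes when its parameter $L_s$ is sent to infinity.\qed

\subsection{Proof of Lemma \ref{lem:contact}}
We first observe that for any $(L,\zeta)$ as in (\ref{eq:Q}),
\begin{equation}\label{eq:crit}
\nabla f(q)=0\quad\Longrightarrow\quad\nabla f(y)=0\text{ at every maximizer $y$ of $f$ on }[0,q].
\end{equation}
If $y_s<q_s$, then $\partial_sf(y)\leq0$ by maximality, and if $y_s=q_s$, then $\partial_sf(y)\leq\partial_sf(q)=0$. If $y_s>0$, then $\partial_sf(y)\geq0$ by maximality, and if $y_s=0$, then $\partial_sf(y)=\partial_s\xi(y)\geq0$. This proves (\ref{eq:crit}). Part (1) follows from (\ref{eq:super}) and (\ref{eq:crit}).

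By the definition of a certificate, the left-hand side in (2) equals
\[
\sum_s\lambda_s\Big(L_s\eta_s'(q_s)+\int\big(\eta_s(q_s)-\eta_s(y_s)\big)d\zeta(y)\Big).
\]
Since $\eta_s(q_s)-\eta_s(y_s)=\int_0^{q_s}(q_s-u\vee y_s)D_s(u)^{-2}du$, this is $V(0,q)$. So $\mathcal Q_q(L,\zeta)=V(0,q)$, and Lemma \ref{lem:Q} completes (2).

For (3), let $Y_s(t)=\xi^s(a+t(b-a))$. By (1), $Y_s(1)-Y_s(0)=\int_{a_s}^{b_s}D_s^{-2}du$. Since $|Y_s''|\leq C|b-a|^2$, for all $t\in[0,1]$ we have
\[
\sqrt{(b_s-a_s)Y_s'(t)}\geq\Big((b_s-a_s)\int_{a_s}^{b_s}\frac{du}{D_s^2}\Big)^{1/2}-C|b-a|^{3/2}\geq\int_{a_s}^{b_s}\frac{du}{D_s}-C|b-a|^{3/2}.
\]

For (4), suppose that for each $s$, every number in $(0,q_s)$ is the $s$-coordinate of a point of $\K$. Fix $\delta>0$ and start from the chain $\{0,q\}$. Whenever consecutive points $a\leq b$ have $b_s-a_s>\delta$ for some $s$, choose $y\in\K$ with $y_s=(a_s+b_s)/2$ and insert $(y\vee a)\wedge b\in\K$. Both new steps are shorter than $|b-a|$ by at least $\delta/2$, so the process terminates. Summing (3) along the final chain gives $\ALG(\xi,q)\geq V(0,q)-C\sqrt\delta$. As $\delta$ is arbitrary, (4) follows.\qed

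\subsection{Proof of Proposition \ref{prop:cert}}
(1) Let $\zeta$ be a Parisi measure and let $x\in[0,1)^{\S}$. The derivative of $\mathcal P(\xi,(1-t)\zeta+t\delta_x)$ at $t=0$ is $\frac12(\int f\,d\zeta-f(x))$, and it is nonnegative. So $\zeta$ is supported on the maximizers of $f$.

Let $a$ be the smallest point of the support, and put $g(t)=f(ta)$. Each $D_s$ is constant on $[0,a_s]$, so $\eta_s$ is quadratic there and $g'$ is convex on $[0,1]$. We have $g'(0)=0$ since $\nabla\xi(0)=0$, and $g'(1)=0$ by maximality. Hence $g'\leq0$ on $[0,1]$, and $\max f=f(a)\leq f(0)=0$.

Suppose that $f(q)=0$. Take $L_s=D_s(q_s)$ and the image of $\zeta$ under $y\mapsto y\wedge q$. This pair has the same functions $D_s$ on $[0,q_s]$, because
\begin{equation}\label{eq:split}
(1-q_s\vee y_s)+\big(q_s-u\vee(y_s\wedge q_s)\big)=1-u\vee y_s\qquad\text{for }u\leq q_s.
\end{equation}
By (\ref{eq:super}), $f(y\wedge q)=0$ for $y\in\operatorname{supp}\zeta$. Lastly, $\nabla f(q)=0$ by maximality on $[0,1)^{\S}$, where for $q_s=0$ we also use $\partial_sf(q)=\partial_s\xi(q)\geq0$.

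(2) The species which do not appear in $\xi$ play no role, so we suppress them and write $q=1$. Then there is $c_0>0$ such that $\partial_s\xi(1)\geq c_0$ and $\xi(1)-\xi(y)\geq c_0(1-y_s)$ for all $s$ and $y$.

Fix $\Lambda>0$ and minimize $\mathcal Q_1(L,\zeta)$ over all $L$ and all $\zeta$ of mass $\Lambda$. The value $\mathcal Q_1(1,\Lambda\delta_1)$ does not depend on $\Lambda$. On the corresponding sublevel set we therefore have $D_s(0)\leq C_1$, with $C_1$ independent of $\Lambda$. On that set $L_s$ is also bounded away from $0$, since $D_s(u)\leq L_s+\Lambda(1-u)$. By compactness a minimizer exists, and by (\ref{eq:rearr}) we may take $\zeta$ supported on a chain. Varying $L$ gives $\nabla f(1)=0$. Varying $\zeta$ as in part (1) shows that it is supported on the maximizers of $f$. By (\ref{eq:crit}), these are critical points.

Let $b$ be the largest point of the support, and suppose that $b\neq1$. Put $g(t)=f(b+t(1-b))$, so that $g'(0)=g'(1)=0$. On $[b_s,1]$ we have $D_s(u)=L_s+\Lambda(1-u)$, and so $\eta_s'''=2\Lambda D_s^{-3}\geq2\Lambda C_1^{-3}$. Hence, with $C_2$ depending only on $\xi$,
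\[
g'''\leq\big(C_2-2\Lambda C_1^{-3}\min_s\lambda_s\big)\max_s(1-b_s)^3.
\]
Choose $\Lambda$ so large that this is negative. Then $g'$ is strictly concave, hence positive on $(0,1)$, and $f(1)>f(b)$. This contradicts the maximality of $f(b)$. So $b=1$, and $1$ maximizes $f$. The argument of part (1) at the smallest point of the support shows that $\max f=0$.\qed

\section{Stability of the TAP representation: proof of Proposition \ref{prop:stab}}

We cut the Parisi measure at $x$ and use the two pieces to bound $\Es(\hx,x)$ and $F(\hx_x)$. The gain comes from adding a small atom at the origin to the lower piece.

Let $\hat\zeta$ be the image of the Parisi measure under $y\mapsto\hat y$. By Proposition \ref{prop:inv}, $F(\hx)=\mathcal P(\hx,\hat\zeta)$. Put $L_i=D_i(x_i)$ and let $\epsilon\geq0$. Apply Lemma \ref{lem:Q} with the image of $\hat\zeta$ under $y\mapsto y\wedge x$, plus $\epsilon\delta_0$. By (\ref{eq:split}),
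\[
2\Es(\hx,x)\leq L\cdot\nabla\hx(x)+\int\big(\hx(x)-\hx(y\wedge x)\big)d\hat\zeta(y)+\epsilon\hx(x)+\sum_i\hl_i\int_0^{x_i}\frac{du}{D_i(u)+\epsilon(x_i-u)}.
\]
Next apply (\ref{eq:CSF}) to $\hx_x$, with the image of $\hat\zeta$ under $y\mapsto(y\vee x-x)/(1-x)$. After a linear change of variables, this gives
\[
2F(\hx_x)\leq\int\big(\hx(1)-\hx(y\vee x)\big)d\hat\zeta(y)-L\cdot\nabla\hx(x)+\sum_i\hl_i\int_{x_i}^1\Big(\frac1{D_i(u)}-\frac1{1-u}\Big)du.
\]
Add the two bounds, write $\log(1-x_i)=-\int_0^{x_i}(1-u)^{-1}du$, and use (\ref{eq:super}) for $\hx$. We obtain
\[
-2\D(\hx,x)\leq\epsilon\hx(x)+\sum_i\hl_i\int_0^{x_i}\Big(\frac1{D_i(u)+\epsilon(x_i-u)}-\frac1{D_i(u)}\Big)du.
\]

For $D>0$ and $h\geq0$,
\begin{equation}\label{eq:taylor}
\frac1{D+h}\leq\frac1D-\frac h{D^2}+\frac{h^2}{D^3}.
\end{equation}
Since $1-u\vee y_i\geq(1-u)(1-y_i)$, we have $D_i(u)\geq d(1-u)\geq d(x_i-u)$. Therefore
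\[
-2\D(\hx,x)\leq\epsilon\hat f(x)+\frac{\epsilon^2}d\sum_i\hl_i\eta_i(x_i)\leq-\epsilon|\hat f(x)|+\frac{\epsilon^2}d\big(\xi(1)+|\hat f(x)|\big),
\]
where we used $\hat f\leq0$ from (\ref{eq:fhat}). Optimizing over $\epsilon$ completes the proof.\qed

\section{The coupled chain: proof of Proposition \ref{prop:chain}}\label{sec:chain}

Fix a certificate on $[0,q]$. In this section, constants $c,C>0$ depend only on $\xi$, $\lambda$ and the certificate. In particular $c\leq D_s\leq C$, and $c\leq\eta_s''\leq C$.

\subsection{The refinement}
Let $w\geq1$ be an integer such that $n:=r-2w^2\geq1$. Define three probability vectors on $\mathbb Z$ by
\begin{equation}\label{eq:mu}
\mu_k=\frac2{n+1}\sin^2\Big(\frac{\pi k}{n+1}\Big)\mathbf 1_{\{1\leq k\leq n\}},\qquad\gamma_w(z)\propto e^{-z^2/2w^2}\mathbf 1_{\{|z|\leq w^2\}},\qquad\nu=\mu*\gamma_w.
\end{equation}
The support of $\nu$ has $r$ points. We replace $s$ by the species $(s,j)$, $j\in\operatorname{supp}\nu$, with proportions $\lambda_s\nu_j$, and set
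\begin{equation}\label{eq:chain}
\hx(x)=\sum_k\mu_k\,\xi(\bar x_k),\qquad\bar x_k:=\Big(\sum_z\gamma_w(z)\,x_{(s,k+z)}\Big)_{s\in\S}.
\end{equation}
This is the $r$-refinement with $J_\ell=(s_\ell,K+Z_\ell)$, where $K\sim\mu$ and $Z_\ell\sim\gamma_w$ are independent. Differentiating,
\begin{equation}\label{eq:field}
\hx^{(s,j)}(x)=\sum_z\gamma_w(z)\frac{\mu_{j-z}}{\nu_j}\,\xi^s(\bar x_{j-z}).
\end{equation}

The unit vector $\sqrt\mu$ is the top eigenvector of the adjacency matrix of the path graph on $n$ vertices. That is,
\begin{equation}\label{eq:cos}
\sum_k\sqrt{\mu_k\mu_{k+1}}=\max_{v\in\R^n,\ \|v\|_2=1}\ \sum_{k=1}^{n-1}v_kv_{k+1}=\cos\frac\pi{n+1}.
\end{equation}
So a shift by one site moves $\sqrt\mu$ by at most $\pi/n$ in $\ell^2(\mathbb Z)$. By Jensen's inequality, $\sqrt\nu\geq\gamma_w*\sqrt\mu$. Hence
\begin{equation}\label{eq:Theta}
\begin{aligned}
\Theta&:=\sum_{j,z}\gamma_w(z)\big(\sqrt{\nu_j}-\sqrt{\mu_{j-z}}\big)^2\leq2-2\|\gamma_w*\sqrt\mu\|_2^2\\
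&=\E\big\|\sqrt{\mu_{\cdot-Z_1}}-\sqrt{\mu_{\cdot-Z_2}}\big\|_2^2\leq\frac{\pi^2}{n^2}\E(Z_1-Z_2)^2\leq\frac{Cw^2}{n^2}.
\end{aligned}
\end{equation}
This estimate is the reason for the choice of proportions.

\begin{lem}\label{lem:cross}
Let $a\leq b$ be points of $\K$ such that each $D_s$ is affine on $[a_s,b_s]$. Then, for the mixture (\ref{eq:chain}),
\[
\sup_{X\text{ from }\hat a\text{ to }\hat b}\A(\hx,X)\geq V(a,b)-C|b-a|\big(e^{-cw}+w^2/n^2\big).
\]
\end{lem}

We first deduce the proposition. The set $\mathcal C=\operatorname{supp}\zeta\cup\{0,q\}$ is a compact chain in $\K$, and $y\mapsto|y|$ identifies it with a compact subset of $\R$. Given $\delta>0$, we can therefore choose finitely many points $0=a^0\leq\dots\leq a^m=q$ of $\mathcal C$ such that every step either has length at most $\delta$, or has no point of $\mathcal C$ strictly between its ends.

On a step of the first kind we use the segment. Lemma \ref{lem:contact}(3) applies to it, because $\hx^{(s,j)}(\hat y)=\xi^s(y)$. On a step of the second kind each $D_s$ is affine, and we use Lemma \ref{lem:cross}. Concatenating the paths and letting $\delta\to0$ gives
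\[
\ALG(\hx,\hq)\geq V(0,q)-C\big(e^{-cw}+w^2/n^2\big).
\]
Take $w=\lceil2c^{-1}\log r\rceil$. For large $r$ we have $n\geq r/2$, and the proposition follows. The finitely many remaining values of $r$ are covered by taking $\hx=\xi$ and increasing $C$.

\begin{rem}
For a single-species mixture $\xi\neq0$, the refinement (\ref{eq:chain}) has no new multi-samplable overlaps. Indeed, with $f$ defined from a Parisi measure, Jensen's inequality gives $\hat f(x)\leq\sum_j\nu_jf(x_j)\leq0$. The first inequality is strict unless $x$ is constant, so Propositions \ref{prop:stab} and \ref{prop:inv} apply. The barrier thus tends to zero while the set of exact solutions stays the same.
\end{rem}

It remains to prove Lemma \ref{lem:cross}. From now on $a$ and $b$ are as in its statement.

\subsection{An approximate standing wave}
Let $\gamma$ be the standard Gaussian density. A \emph{profile} is a non-decreasing function $\phi:\R\to[a,b]$ with limits $a$ at $-\infty$ and $b$ at $+\infty$. Define
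\[
h_s[\phi]=\gamma*\xi^s(\gamma*\phi).
\]
By Lemma \ref{lem:contact}(1), $h_s[\phi]$ increases from $\eta_s'(a_s)$ to $\eta_s'(b_s)$. So $(T\phi)_s=(\eta_s')^{-1}\circ h_s[\phi]$ defines another profile. We look for an approximate fixed point of $T$. Waves of this type are classical \cite{BFRW,KRU2}, and we follow the idea of minimizing a potential over monotone profiles, as in \cite{EMRU}.

\begin{lem}\label{lem:wave}
There is $\rho\in(0,1]$, depending only on the certificate, with the following property. For any $\epsilon>0$ there is a smooth profile $\psi$ such that, for all $s$,
\begin{equation}\label{eq:wave}
\big\|(\eta_s'\circ\psi_s)'-h_s[\psi]'\big\|_{L^1}\leq\epsilon,
\end{equation}
and $\psi_s'$ extends holomorphically to $\{|\operatorname{Im}z|\leq\rho\}$, with $|\psi_s'(z)|\leq C\psi_s'(\operatorname{Re}z)\leq C^2$.
\end{lem}

\begin{proof}
Let $\mathcal F_M$ be the convex set of profiles equal to $a$ on $(-\infty,-M)$ and to $b$ on $(M,\infty)$. On this set define
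\[
W(\phi)=\int_\R\Big(\sum_s\lambda_s\eta_s(\phi_s)-\xi(\gamma*\phi)\Big)du.
\]
The integrand has Gaussian tails, since $f(a)=f(b)=0$. It can be written as
\[
-f(\phi)+\big(\xi(\phi)-\gamma*\xi(\phi)\big)+\big(\gamma*\xi(\phi)-\xi(\gamma*\phi)\big).
\]
The first term is nonnegative. The second integrates to zero, because $\int(\xi(\phi(u))-\xi(\phi(u-v)))du=v(\xi(b)-\xi(a))$ and $\gamma$ has mean zero. The third is nonnegative by Chebyshev's association inequality, applied to each monomial. So $W\geq0$. By Helly's theorem and dominated convergence, $W$ has a minimizer $\phi^M$ on $\mathcal F_M$. The values $W(\phi^M)$ decrease to a limit $W_\infty\geq0$.

Write $\phi=\phi^M$. For $M'\geq M$, put $\chi=(T\phi-\phi)\mathbf 1_{[-M',M']}$. Then $\phi+\theta\chi\in\mathcal F_{M'}$ for $\theta\in[0,1]$. By Taylor's formula and the symmetry of $\gamma$,
\[
W(\phi+\theta\chi)\leq W(\phi)+\theta\sum_s\lambda_s\int\big(\eta_s'(\phi_s)-h_s[\phi]\big)\chi_s\,du+C\theta^2\|\chi\|_{L^2}^2.
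\]
Since $h_s[\phi]=\eta_s'((T\phi)_s)$ and $\eta_s''\geq c$, the middle term is at most $-c\theta\|\chi\|_{L^2}^2$. So for a small constant $\theta$,
\[
W(\phi^{M'})\leq W(\phi^M)-c\|\chi\|_{L^2}^2.
\]

Taking $M'=M$ shows that $T\phi=\phi$ almost everywhere on $[-M,M]$. Letting $M'\to\infty$ shows that $\|T\phi-\phi\|_{L^2}^2\leq C(W(\phi^M)-W_\infty)$. For $|u|>M$, the definition of $T$ gives $|T\phi(u)-\phi(u)|\leq Ce^{-(|u|-M)^2/4}$. Hence, for any $R\geq1$,
\[
\|T\phi-\phi\|_{L^1}\leq C\sqrt{R\,(W(\phi^M)-W_\infty)}+Ce^{-R^2/4}.
\]
The left-hand side therefore tends to zero as $M\to\infty$. Set $\psi=T\phi$. Then $\eta_s'\circ\psi_s=h_s[\phi]$, and
\[
\|h_s[\phi]'-h_s[\psi]'\|_{L^1}\leq\|\gamma'\|_{L^1}\|\xi^s(\gamma*\phi)-\xi^s(\gamma*\psi)\|_{L^1}\leq C\|\phi-\psi\|_{L^1}.
\]
This gives (\ref{eq:wave}) for large $M$.

Let $h=h_s[\phi]$. Its derivative is the convolution of $\gamma$ with a nonnegative function of integral at most $C$. Since $|\gamma(z)|=e^{(\operatorname{Im}z)^2/2}\gamma(\operatorname{Re}z)$, the function $h$ is entire, and $|h'(z)|\leq2h'(\operatorname{Re}z)\leq C$ for $|\operatorname{Im}z|\leq1$. If $a_s=b_s$ there is nothing to prove. Otherwise, let $-\alpha$ be the slope of $D_s$ on $[a_s,b_s]$, so that $\alpha\geq0$ is at most the mass of $\zeta$. From $h'=\psi_s'/D_s(\psi_s)^2$ we get
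\[
\psi_s'=\frac{h'}{G^2},\qquad G:=\frac1{D_s(\psi_s)}=\frac1{D_s(a_s)}+\alpha\big(h-\eta_s'(a_s)\big).
\]
The function $G$ is entire, it is at least $c$ on $\R$, and $|G'|\leq C$ on the unit strip. So $|G|\geq c/2$ on a strip of width $\rho$ depending only on the certificate, and the last assertion follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cross}}
Let $\psi$ be as in Lemma \ref{lem:wave}. We slide it along the chain by setting
\[
X_{(s,j)}(t)=\psi_s(t-j/w),\qquad t\in\R.
\]
After reparametrization, this is a path from $\hat a$ to $\hat b$. Define the discrete convolution $\Gamma g(u)=\sum_z\gamma_w(z)g(u-z/w)$. Then $\bar X_k(t)=\Gamma\psi(t-k/w)$.

Fix $s$ and put $g=\xi^s(\Gamma\psi)$, a non-decreasing function. By (\ref{eq:field}), the derivative of $\hx^{(s,j)}(X(t))$ at $t=u+j/w$ is
\[
v_j(u)=\sum_z\gamma_w(z)\frac{\mu_{j-z}}{\nu_j}\,g'(u+z/w).
\]
Define also
\[
\bar v=\sum_j\nu_jv_j=\Gamma g',\qquad v_\star=(\eta_s'\circ\psi_s)'=\frac{\psi_s'}{D_s(\psi_s)^2}.
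\]
The parts of the species $s$ contribute to $\A(\hx,X)$ the amount
\begin{equation}\label{eq:contr}
\lambda_s\int D_s(\psi_s)\sum_j\nu_j\sqrt{v_\star v_j}\,du.
\end{equation}
We have $2\sqrt{v_\star v_j}=v_\star+v_j-(\sqrt{v_\star}-\sqrt{v_j})^2$ and $(\sqrt{v_\star}-\sqrt{v_j})^2\leq2|v_\star-\bar v|+2(\sqrt{\bar v}-\sqrt{v_j})^2$. Averaging over $j$,
\begin{equation}\label{eq:hell}
\sum_j\nu_j\sqrt{v_\star v_j}\geq v_\star-\frac32|v_\star-\bar v|-\sum_j\nu_j\big(\sqrt{\bar v}-\sqrt{v_j}\big)^2.
\end{equation}
The main term gives $\int D_s(\psi_s)v_\star\,du=\int_{a_s}^{b_s}D_s^{-1}du$. It remains to bound the integrals of the two error terms.

For the last term, the triangle inequality in $\ell^2$ gives
\[
\nu_j\big(\sqrt{\bar v(u)}-\sqrt{v_j(u)}\big)^2\leq\sum_z\gamma_w(z)\,g'(u+z/w)\big(\sqrt{\nu_j}-\sqrt{\mu_{j-z}}\big)^2.
\]
Since $\int g'=\xi^s(b)-\xi^s(a)\leq C|b-a|$, the bound (\ref{eq:Theta}) yields
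\begin{equation}\label{eq:err1}
\int\sum_j\nu_j\big(\sqrt{\bar v}-\sqrt{v_j}\big)^2du\leq C|b-a|\,\Theta\leq C|b-a|\frac{w^2}{n^2}.
\end{equation}

For the middle term we use Lemma \ref{lem:riemann} of the Appendix. Applied to the coordinates of $\psi'$, it gives $\|\Gamma\psi'-\gamma*\psi'\|_{L^1}\leq C|b-a|e^{-cw}$. Integrating from $-\infty$ gives the same bound for $\|\Gamma\psi-\gamma*\psi\|_\infty$. By the chain rule, $\tilde g=\xi^s(\gamma*\psi)$ therefore satisfies $\|g'-\tilde g'\|_{L^1}\leq C|b-a|e^{-cw}$.

The function $\tilde g'$ is entire, and on the unit strip $|\tilde g'(z)|\leq C\,|\gamma*\psi'(\operatorname{Re}z)|$. A second application of Lemma \ref{lem:riemann} gives $\|\Gamma\tilde g'-\gamma*\tilde g'\|_{L^1}\leq C|b-a|e^{-cw}$. Now $\gamma*\tilde g'=h_s[\psi]'$, and $\Gamma$ is a contraction of $L^1$. Together with (\ref{eq:wave}), these bounds give
\begin{equation}\label{eq:err2}
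\|v_\star-\bar v\|_{L^1}\leq\epsilon+C|b-a|e^{-cw}.
\end{equation}
Insert (\ref{eq:hell})--(\ref{eq:err2}) in (\ref{eq:contr}), sum over $s$, and let $\epsilon\to0$.\qed

\section{The algorithmic gap: proof of Theorem \ref{thm:gap}}\label{sec:gap}

Let $q$ and $(L,\zeta)$ be as in Proposition \ref{prop:cert}(2), and write $V=V(0,q)$. Species which do not appear in $\xi$ affect neither $\Es$ nor $\A$. So $\Es(\xi)=V$ by (\ref{eq:EV}), and $\ALG(\hx)=\ALG(\hx,\hq)$ for any refinement. The upper bound is then Proposition \ref{prop:chain}.

For the lower bounds, let $\hx$ be any $r$-refinement and let $X$ be a path from $0$ to $\hq$, parametrized by $[0,1]$. Put $Y_i=\hx^i\circ X$, so that $Y_i(0)=0$ and $Y_i(1)=\xi^s(q)$ for $i\in\hat\S_s$. For $y\in[0,q]$, integration by parts and the monotonicity of $\nabla\hx$ give
\begin{align*}
\sum_i\hl_i\int(\hq_i-X_i\vee\hat y_i)\,dY_i&=\sum_i\int\partial_i\hx(X)\,d(X_i\vee\hat y_i)\\
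&\leq\sum_i\int\partial_i\hx(X\vee\hat y)\,d(X_i\vee\hat y_i)=\xi(q)-\xi(y).
\end{align*}
Integrating over $\zeta$ and using Lemma \ref{lem:contact}(2), we obtain the first of the two relations
\begin{equation}\label{eq:two}
\sum_i\hl_i\int D_i(X_i)\,dY_i\leq V,\qquad\sum_i\hl_i\int\frac{dX_i}{D_i(X_i)}=V.
\end{equation}
The second is a change of variables.

Fix a time $t_0$, let $x=X(t_0)$, and for $\epsilon\geq0$ put $\tilde D_i(u)=D_i(u)+\epsilon(x_i-u)_+$. Another integration by parts gives $\sum_i\hl_i\int(x_i-X_i)_+\,dY_i=\hx(x)$. Let $\ell=\min_sL_s$. By the arithmetic-geometric mean inequality, (\ref{eq:two}) and (\ref{eq:taylor}),
\[
\A(\hx,X)\leq\frac12\sum_i\hl_i\int\Big(\tilde D_i(X_i)\,dY_i+\frac{dX_i}{\tilde D_i(X_i)}\Big)\leq V+\frac\epsilon2\hat f(x)+\frac{\epsilon^2}{2\ell^3}.
\]
Since $\hat f\leq0$, optimizing over $\epsilon$ yields $\A(\hx,X)\leq V-\ell^3\hat f(x)^2/8$.

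If $\ALG(\xi)<\Es(\xi)$, take $s$ and $u_0$ from Lemma \ref{lem:contact}(4). By compactness, $\kappa=-\max\{f(y):y\in[0,q],\,y_s=u_0\}$ is positive. Choose $i\in\hat\S_s$ with $\nu_i\geq1/r$, and choose $t_0$ with $X_i(t_0)=u_0$. By (\ref{eq:fhat}),
\[
\A(\hx,X)\leq V-\frac{\ell^3\kappa^2}{8r^2}.
\]

Lastly, suppose that $\xi\neq0$ has no quadratic terms. For small $\delta>0$, let $t_0$ be the first time at which some coordinate $X_i$ equals $\delta$, say with $i\in\hat\S_s$. Then $Y_i(t_0)\leq\xi^s(\delta)\leq\delta^2\xi^s(1)$. By (\ref{eq:two}) and the triangle inequality in $L^2$,
\begin{align*}
V-\A(\hx,X)&\geq\frac{\hl_i}2\int_0^{t_0}\bigg(\sqrt{\frac{X_i'}{D_i(X_i)}}-\sqrt{D_i(X_i)Y_i'}\bigg)^2dt\\
&\geq\frac{\lambda_s\nu_i}2\bigg(\sqrt{\frac\delta{D_s(0)}}-\delta\sqrt{D_s(0)\xi^s(1)}\bigg)_+^2.
\end{align*}
For a small $\delta$ depending only on $\xi$ and $\lambda$, this is at least $c\nu_i$. If the parts are equal, then $\nu_i\geq1/r$. The case $r=1$ shows that $\ALG(\xi)<\Es(\xi)$.\qed

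\section{Pure models: proof of Theorem \ref{thm:pure}}\label{sec:pure}

The $r$-refinements of $x^p$ are exactly the homogeneous mixtures $\hx$ of degree $p$ in at most $r$ variables, with $\hx(1)=1$ and with proportions $\nu_j=\partial_j\hx(1)/p>0$. Indeed, for such a mixture one may take $(J_1,\dots,J_p)$ exchangeable. We begin with the extremal problem behind the theorem.

\begin{lem}\label{lem:ext}
Let $(\nu_j)_{j\leq r}$ be a positive probability vector. Suppose that $m_j\geq0$ and $\sum_{i\leq j}m_i\leq\sum_{i<j}\nu_i$ for all $j\leq r$. Then $\sum_j\sqrt{\nu_jm_j}\leq\cos(\pi/(r+1))$.
\end{lem}

\begin{proof}
Put $\Lambda_j=\sum_{i\leq j}\nu_i$. Let $M:[0,1]\to[0,1]$ be the piecewise linear function with $M(\Lambda_j)=\sum_{i\leq j}m_i$ for $0\leq j\leq r$. It is non-decreasing, and the sum we wish to bound is $\int_0^1\sqrt{M'}$.

Define $z_r=1$ and $z_{j-1}=M(z_j)$. By downward induction, $z_{j-1}\leq z_j\leq\Lambda_j$. Hence $z_0=z_{-1}=0$. The increments $d_j=z_j-z_{j-1}$, $1\leq j\leq r$, sum to $1$, and $d_0=0$. By Cauchy--Schwarz, $\int_{z_{j-1}}^{z_j}\sqrt{M'}\leq\sqrt{d_jd_{j-1}}$. The lemma follows from (\ref{eq:cos}) with $n=r$.
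\end{proof}

The integral $\int\sqrt{M'}$ also gives the algorithmic threshold of the continuous random energy model \cite{AM}. The constant in the lemma is the one which bounds the numerical radius of a nilpotent contraction \cite{HH}.

\subsection{Upper bound}
Let $\hx$ be an $r$-refinement of $x^p$. Since $\cos(\pi/(r+1))$ increases with $r$, we may assume that it has exactly $r$ species. Let $X$ be a path from $0$ to $1$ and put $Y_j=\hx^j\circ X$, which increases from $0$ to $p$. Let $\tau=\log\log p\geq1$ and $\theta=1-\tau/p$. Let $t_j$ be the first time at which $X_j=\theta$, and number the species so that $t_1\leq\dots\leq t_r$. Define
\[
m_j=\nu_j\int_0^{t_j}Y_j\,dX_j=\nu_j\int_0^{t_j}(\theta-X_j)\,dY_j.
\]
The arithmetic-geometric mean inequality gives $\hx(x)\leq\sum_i\nu_ix_i^p$. At time $t_j$, the species $i\geq j$ have $X_i^p\leq\theta^p\leq1/\log p$. Therefore
\[
\sum_{i\leq j}m_i\leq\hx(X(t_j))\leq\sum_{i<j}\nu_i+\frac1{\log p}.
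\]
Decreasing the first few $m_j$ by a total of at most $1/\log p$ puts us in the setting of Lemma \ref{lem:ext}. By that lemma and Cauchy--Schwarz,
\begin{equation}\label{eq:summ}
\sum_j\sqrt{\nu_jm_j}\leq\cos\frac\pi{r+1}+\frac1{\sqrt{\log p}}.
\end{equation}

Split the integral $\int(X_j'Y_j')^{1/2}dt$ at the first time when $X_j=1-2\tau/p$. By Cauchy--Schwarz, the later part is at most $(p\cdot2\tau/p)^{1/2}=\sqrt{2\tau}$. The earlier part is at most
\[
\Big(\int_0^{1-2\tau/p}\frac{du}{\theta-u}\Big)^{1/2}\Big(\int_0^{t_j}(\theta-X_j)\,dY_j\Big)^{1/2}\leq\sqrt{\frac{m_j}{\nu_j}\log p}.
\]
Summing with the weights $\nu_j$ and using (\ref{eq:summ}), we conclude that
\begin{equation}\label{eq:pureUB}
\ALG_r(x^p)\leq\cos\Big(\frac\pi{r+1}\Big)\sqrt{\log p}+1+\sqrt{2\log\log p}.
\end{equation}

\subsection{Lower bound}
Let $\mu$ be as in (\ref{eq:mu}) with $n=r$. Put $Z_p=\sum_{k=2}^p1/k$, so that $\log(p/2)\leq Z_p\leq\log p$. Consider
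\[
\hx(x)=\sum_{j=1}^{r-1}\frac{\mu_j}{Z_p}\sum_{k=2}^p\frac1k\,x_j^{p-k}x_{j+1}^k+\mu_rx_r^p.
\]
This is an $r$-refinement of $x^p$, and its proportions satisfy $\nu_j\geq(1-1/Z_p)\mu_j$.

Let $X$ raise the coordinates from $0$ to $1$ one at a time, in the order $1,\dots,r$. While $x_{j+1}=u$ moves we have $x_j=1$, and so
\[
\frac{d}{du}\hx^{j+1}(X)\geq\frac{\mu_j}{\nu_{j+1}Z_p}\sum_{k=2}^p(k-1)u^{k-2}\geq\frac{\mu_j}{\nu_{j+1}Z_p}\Big(\sum_{k=0}^{\lfloor p/2\rfloor-1}u^k\Big)^2.
\]
The last sum has integral at least $\log(p/2)$ over $[0,1]$. By (\ref{eq:cos}),
\begin{equation}\label{eq:pureLB}
\ALG_r(x^p)\geq\frac{\log(p/2)}{\sqrt{Z_p}}\sum_{j=1}^{r-1}\sqrt{\mu_j\nu_{j+1}}\geq\cos\Big(\frac\pi{r+1}\Big)\sqrt{\log p}-C,
\end{equation}
with an absolute constant $C$.

It remains to check the known asymptotics $\Es(x^p)=\sqrt{\log p}+O(1)$. The lower bound follows from (\ref{eq:pureLB}) as $r\to\infty$, by (\ref{eq:ALGE}) and Proposition \ref{prop:inv}. For the upper bound, apply Lemma \ref{lem:Q} with $L=1/p$ and $\zeta=y\delta_0$, where $y=\sqrt{\log p}$. This gives
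\[
\Es(x^p)\leq\frac12\Big(1+y+\frac{\log(1+py)}y\Big)=\sqrt{\log p}+O(1).
\]
The theorem now follows from (\ref{eq:pureUB}) and (\ref{eq:pureLB}).\qed

\section*{Appendix: Riemann sums}

The following lemma is a form of the exponential convergence of the trapezoidal rule, see \cite{TW}. The notation $\gamma$, $\gamma_w$ and $\Gamma$ is that of Section \ref{sec:chain}.

\begin{lem}\label{lem:riemann}
Let $\rho\in(0,1]$ and let $G$ be holomorphic on $\{|\operatorname{Im}z|\leq\rho\}$. Suppose that $|G(z)|\leq\bar G(\operatorname{Re}z)$ there, with $\bar G$ bounded and integrable. Then, for $c,C>0$ depending only on $\rho$,
\[
\|\Gamma G-\gamma*G\|_{L^1(\R)}\leq Ce^{-cw}\|\bar G\|_{L^1(\R)}.
\]
\end{lem}

\begin{proof}
Fix $u\in\R$. By shifting the contour to $\operatorname{Im}z=\pm\rho$, the Fourier transform of $z\mapsto\gamma(z)G(u-z)$ at frequency $\omega$ is at most $e^{\rho^2/2-\rho|\omega|}(\gamma*\bar G)(u)$ in absolute value. Poisson summation then gives
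\[
\Big|\frac1w\sum_{k\in\mathbb Z}\gamma(k/w)G(u-k/w)-(\gamma*G)(u)\Big|\leq Ce^{-2\pi\rho w}(\gamma*\bar G)(u).
\]
This pointwise bound also holds for $G\equiv1$. So the weights $\gamma(k/w)/w$ sum to $1+O(e^{-cw})$, while those with $|k|>w^2$ sum to $O(e^{-w^2/2})$. Hence they differ from $\gamma_w$ by $O(e^{-cw})$ in $\ell^1$. Integrating over $u$ completes the proof.
\end{proof}

\end{document}
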